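# A sharp relaxation time bound for Gibbs sampling under a convex constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs sampler relaxes in at most $\kappa n$ steps on a log-smooth, strongly log-concave distribution on $\mathbb R^n$ with condition number $\kappa$. We ask what it costs to confine the sampler to a convex set. For the uniform distribution on any sublevel set of the potential, we show that the relaxation time is at most $\max\{2,\kappa\}\,n$. This follows from a bound for a larger class of bodies that is exactly optimal in every dimension $n\ge2$. The best previous bound for general convex bodies is never below order $n^2$. Restricting the log-concave distribution itself to any ball of probability at least $1/2$ leaves the relaxation time at $O(\kappa n)$. Relative entropy behaves differently: on every ball, its worst-case contraction per step is at most $2/(n(n+1))$.

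## 1 Introduction

Many sampling problems come with a hard constraint. A posterior may be confined to a norm ball, and slice sampling and nested sampling both call for uniform samples from a sublevel set of a potential. The Gibbs sampler, or coordinate hit-and-run, handles such constraints easily, since each step only needs the restriction of the target to a line. Its convergence is harder to analyze, because the lines are cut short near the boundary.

Let $\Pi$ be a distribution on $\mathbb R^n$ with density proportional to $e^{-f}$, where $f$ is $\mu$-strongly convex and $L$-smooth, and let $\kappa=L/\mu$. Wadia [18] proved a warm-start mixing time bound of $O^\star(\kappa^2n^{7.5})$ for $\Pi$, using an isoperimetric inequality inside a Euclidean ball. Ascolani, Lavenant, and Zanella [1] proved that each step contracts relative entropy by a factor $1-1/(\kappa n)$. Hence the relaxation time $t_{\rm rel}$, the inverse of the spectral gap, is at most $\kappa n$. Goyal, Deligiannidis, and Kantas [9] treat other targets supported on all of $\mathbb R^n$. Wadia observes that her analysis is confined to a convex set while that of [1] is not, and leaves the comparison open. This suggests a question about the algorithm itself: *does the wall slow the sampler down?*

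Known bounds in the presence of a wall are much larger than $n$. Polynomial mixing on a convex body was proved by Laddha and Vempala [12] and by Narayanan and Srivastava [14], and the isoperimetric approach was sharpened by Fernandez [8]. The best general bound we know of is due to Kook and Vempala [11]. If $K$ contains a ball of radius $r$ and its uniform distribution $U_K$ has Poincaré constant $C_P(K)$, then
$$t_{\rm rel}(U_K)=O\big(n^3C_P(K)/r^2\big).\tag{1}$$
Since $C_P(K)\ge r^2/(n+2)$, this bound is never below order $n^2$. Linear bounds are known in highly symmetric cases, such as the simplex [6] and the closely related Kac walk on the sphere [5, 10].

We prove a linear bound that needs no symmetry.

**Definition 1.** Let $\omega\ge1$. A set $K\subseteq\mathbb R^n$ is *$\omega$-conditioned* if $K=\{x\in Q:\varphi(x)\le0\}$, where $Q$ is a product of closed intervals (possibly $\mathbb R^n$), and $\varphi:\mathbb R^n\to\mathbb R$ is convex, is negative at an interior point of $Q$, and satisfies
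$$\operatorname{diag}\nabla^2\varphi\preceq\omega\,\nabla^2\varphi\tag{2}$$
in the sense of distributions.

Condition (2) is a pointwise relative of the coordinate-wise condition number of [1]. Every sublevel set $\{f\le E\}$ with $E>\min f$ is $\kappa$-conditioned. If $\varphi$ is a sum of convex functions of one coordinate each, then $\omega=1$. This covers $\ell_p$ balls with any center, Orlicz balls, the standard simplex, and knapsack polytopes.

Our main result is the following. Throughout, $n\ge2$.

**Theorem 1.1.** *If $K$ is a bounded $\omega$-conditioned set, then*
$$t_{\rm rel}(U_K)\le\max\{2,\omega\}\,n.$$
*For every $n\ge2$ and every $\omega\ge1$, equality holds for some such $K$.*

Thus $O(\omega n\log(M/\gamma))$ steps from an $M$-warm start give error at most $\gamma$ in total variation distance.

Next we consider the truncation $\Pi_K=\Pi(\,\cdot\mid K)$. We say that $K$ has *rolling radius* $r$ if it is the Minkowski sum of a closed convex set and a ball of radius $r$. For a smooth convex body this means that all principal curvatures are at most $1/r$.

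**Theorem 1.2.** *Let $\ell=\log(e/\Pi(K))$.*

1. *If $K=\{f\le E\}$ with $E>\min f$, then $t_{\rm rel}(\Pi_K)\le2\kappa n$.*
2. *If $K$ is $\omega$-conditioned, then $t_{\rm rel}(\Pi_K)\le(342\,\kappa\ell+6\omega)\,n$.*
3. *If $K$ has rolling radius $r$, then $t_{\rm rel}(\Pi_K)\le\big(510\,\kappa\ell+72\,n/(\mu r^2)\big)\,n$.*

*In parts 2 and 3, the term $\kappa\ell n$ is necessary up to a universal constant.*

In particular, $t_{\rm rel}(\Pi_K)\le600\kappa n$ for every ball with $\Pi(K)\ge1/2$, including the ball used in [18].

For uniform distributions, a rolling ball in place of an inscribed ball removes a factor of $n$ from (1).

**Theorem 1.3.** *If a convex body $K$ has rolling radius $r$, then $t_{\rm rel}(U_K)\le Cn^2C_P(K)/r^2$ for a universal constant $C$.*

These results cannot be obtained by extending the entropy contraction of [1], because that extension is false.

**Proposition 1.4.** *Let $K$ be any Euclidean ball and let $P$ be the Gibbs kernel of $\Pi_K$ or of $U_K$. If $\nu$ denotes the target, then*
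$$\sup_\rho\frac{\mathrm{KL}(\rho P\,\|\,\nu)}{\mathrm{KL}(\rho\,\|\,\nu)}\ge1-\frac{2}{n(n+1)}.$$

So the ball of [18] preserves the spectral gap bound up to a constant, but for fixed $\kappa$ it reduces the entropy contraction rate by a factor of order at least $n$. A similar separation is known for the Kac walk [7, 17].

To prove the upper bounds, we write a mean-zero function as a sum of $n$ functions, the $i$th of which has mean zero on every line parallel to $e_i$. Kook and Vempala [11] use such dual certificates, obtained from vector fields that vanish on the boundary. We use the particular fields $s\nabla u$, where $s$ is the slack in the constraint, and we estimate only the diagonal of their Jacobian.

**Definition 2.** A *regular pair* $(V,s)$ consists of a smooth convex function $V$ and a smooth concave function $s$ on $\mathbb R^n$, such that $s$ is positive somewhere and $K=\{s\ge0\}$ is compact. Its measure $\nu$ has density proportional to $e^{-V}1_K$. For $u\in C^\infty(K)$, set
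$$\mathcal L_iu=e^{V}\partial_i\big(se^{-V}\partial_iu\big),\qquad \mathcal Lu=\sum_{i=1}^n\mathcal L_iu.$$

All three theorems rest on the next lemma.

**Lemma 1.5.** *Let $(V,s)$ be a regular pair, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For every $u\in C^\infty(K)$,*
$$\|\mathcal L_iu\|^2=\int\Big[s^2(\partial_{ii}u)^2+s\,\partial_i(s\,\partial_iV-\partial_is)\,(\partial_iu)^2\Big]d\nu,\tag{3}$$
$$\int\Big[s^2|\nabla^2u|^2+s\big\langle(s\nabla^2V-2\nabla^2s)\nabla u,\nabla u\big\rangle\Big]d\nu\le2\|\mathcal Lu\|^2.\tag{4}$$
*Moreover, $t_{\rm rel}(\nu)\le Tn$ whenever*
$$\sum_i\|\mathcal L_iu\|^2\le T\|\mathcal Lu\|^2\quad\text{for all }u\in C^\infty(K).\tag{5}$$

Operators of the form $\mathcal L$ were studied by Baouendi and Goulaouic [3]. Inequality (4) is a Bochner–Reilly computation [16], close to the one Nguyen [15] uses for dimensional Brascamp–Lieb inequalities. The point here is that the sum of the one-dimensional identities (3) can be compared with (4) term by term, with no loss in $n$.

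Section 3 deduces the upper bounds from Lemma 1.5, which is proved in Section 4. Section 5 contains the lower bounds, and Section 6 is a discussion.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, and $x_{-i}$ for $x$ with its $i$th coordinate removed. The Poincaré constant $C_P(\nu)$ is the least $C$ such that $\operatorname{Var}_\nu w\le C\int|\nabla w|^2d\nu$ for all smooth $w$.

One step of the Gibbs sampler with target $\nu$ picks $i\in\{1,\dots,n\}$ uniformly and redraws $x_i$ from $\nu(\,\cdot\mid x_{-i})$. Its kernel is
$$P=\frac1n\sum_iP_i,\qquad P_ig=\mathbb E_\nu[g\mid x_{-i}].$$
Each $P_i$ is an orthogonal projection in $L^2(\nu)$, so $P$ is reversible and positive semidefinite. The relaxation time $t_{\rm rel}(\nu)$ is the least $t$ such that
$$\operatorname{Var}_\nu g\le t\,\langle g,(I-P)g\rangle=\frac tn\sum_i\|g-P_ig\|^2\quad\text{for all }g\in L^2(\nu).\tag{6}$$
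An initial distribution $\nu^0$ is $M$-warm if $\nu^0\le M\nu$. In that case the spectral theorem gives
$$d_{TV}(\nu^0P^k,\nu)\le\tfrac12\sqrt M\,e^{-k/t_{\rm rel}}.\tag{7}$$

The following fact lets us work with smooth data.

**Fact 2.1.** *If $\nu_k\to\nu$ in total variation, then $t_{\rm rel}(\nu)\le\liminf_kt_{\rm rel}(\nu_k)$.*

*Proof.* It suffices to check (6) for bounded Borel $g$. Let $g_i(x_{-i})$ be a bounded version of $\mathbb E_\nu[g\mid x_{-i}]$. Conditional expectation minimizes mean square error, so
$$\operatorname{Var}_{\nu_k}g\le\frac{t_{\rm rel}(\nu_k)}n\sum_i\int(g-g_i)^2d\nu_k.$$
Now let $k\to\infty$. ∎

We use three known results about log-concave measures.

* **Logarithmic Sobolev inequality** [2]. If $\rho$ is $\mu$-strongly log-concave on a convex set, then $\operatorname{Ent}_\rho(w^2)\le\frac2\mu\int|\nabla w|^2d\rho$.
* **Moment comparison** [4]. If $S\ge0$ and $t\mapsto\mathbb P(S\ge t)$ is log-concave, then $\mathbb ES^4\le6(\mathbb ES^2)^2$. By Prékopa's theorem, this applies to a nonnegative concave function of a log-concave random vector.
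* **Stability** [13]. If two log-concave probability measures on $\mathbb R^n$ are within total variation distance $2/3$, their Poincaré constants agree up to a universal factor.

Finally, if $K$ contains a ball of radius $r$, then
$$C_P(K)\ge r^2/(n+2).\tag{8}$$
Indeed, $nC_P(K)$ is at least the trace of the covariance of $U_K$, and a ball minimizes this trace among sets of given volume.

## 3 Upper bounding the relaxation time

### 3.1 Reduction to regular pairs

Convolution with a symmetric, compactly supported mollifier preserves convexity, condition (2), and constant bounds on the Hessian. It can only increase a convex function, and it converges locally uniformly as the width shrinks. For $f$ the convergence is uniform, by $L$-smoothness. By Fact 2.1 we may therefore assume that $f$ is smooth.

Let $K$ be $\omega$-conditioned. By intersecting with large cubes we may assume that $Q=\prod_iI_i$ is bounded. The functions $\varphi+k\sum_i\operatorname{dist}(x_i,I_i)$ satisfy (2), because $\omega\ge1$. Their zero sublevel sets are compact for large $k$ and decrease to $K$. After mollifying, we may assume that $K=\{\varphi\le0\}$ is compact and that $\varphi$ is smooth.

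Let $K$ be the sum of a closed convex set $K_0$ and a ball of radius $r$. In the same way we may assume that $K_0$ is compact. Then $K$ is the zero sublevel set of $\varphi_0=\frac12(\operatorname{dist}(x,K_0)^2-r^2)$. This function is convex and $1$-smooth, and $|\nabla\varphi_0|^2-2\varphi_0=r^2$. After mollifying, we may assume that $K=\{\varphi\le0\}$, where $s=-\varphi$ is smooth and satisfies on $K$
$$0\preceq-\nabla^2s\preceq I,\qquad|\nabla s|^2+2s\ge r^2/2,\qquad|\nabla s|\le2r.\tag{9}$$

In each of these approximations the targets converge in total variation and $\Pi(K)$ converges. For the rest of the section, integrals are taken with respect to the target unless another measure is shown.

### 3.2 Sublevel sets

*Proof of the upper bound in Theorem 1.1.* Take $V=0$ and $s=-\varphi$. Put
$$D=\int s^2|\nabla^2u|^2,\qquad G=\int s\langle\nabla^2\varphi\,\nabla u,\nabla u\rangle.$$
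By (4), $D+2G\le2\|\mathcal Lu\|^2$. By (3) and (2),
$$\sum_i\|\mathcal L_iu\|^2=\sum_i\int\big[s^2(\partial_{ii}u)^2+s\,\partial_{ii}\varphi\,(\partial_iu)^2\big]\le D+\omega G.$$
The right side is at most $\max\{1,\omega/2\}(D+2G)$. So (5) holds with $T=\max\{2,\omega\}$. ∎

*Proof of Theorem 1.2, part 1.* Take $V=f$ and $s=1-e^{f-E}$. Then $\nabla s=-(1-s)\nabla f$, and on $K$ we have
$$s\,\partial_iV-\partial_is=\partial_if,\qquad s\nabla^2V-2\nabla^2s\succeq(2-s)\nabla^2f\succeq\mu I.$$
Hence (3) and (4) give
$$\sum_i\|\mathcal L_iu\|^2\le\int\big[s^2|\nabla^2u|^2+Ls|\nabla u|^2\big]\le2\kappa\|\mathcal Lu\|^2.\qquad∎$$

### 3.3 Other truncations

Now take $V=f$ and $s=-\varphi$. The potential may push the sampler against the wall, and we need two estimates to control this. For smooth $w$, define
$$Z(w)=\kappa\int s^2|\nabla w|^2+L\ell\int s^2w^2.$$

**Lemma 3.1.** *For every $i$, $\ \int s^2(\partial_if)^2w^2\le16Z(w)$.*

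*Proof.* We start from the standard fact that $\partial_if$ is subgaussian under $\Pi$. Smoothness gives
$$e^{-f(x-\lambda e_i)}\ge e^{-f(x)+\lambda\partial_if(x)-L\lambda^2/2}.$$
Integrating over $x$ yields $\mathbb E_\Pi e^{\lambda\partial_if}\le e^{L\lambda^2/2}$. Averaging over $\lambda\sim N(0,1/(2L))$ yields $\mathbb E_\Pi e^{(\partial_if)^2/(4L)}\le\sqrt2$.

Let $\rho$ be the probability measure proportional to $s^2\Pi_K$. It is $\mu$-strongly log-concave. By Cauchy–Schwarz and the moment comparison,
$$\mathbb E_\rho e^{(\partial_if)^2/(8L)}\le\frac{(\int s^4)^{1/2}}{\int s^2}\Big(\frac{\sqrt2}{\Pi(K)}\Big)^{1/2}\le\Big(\frac{6\sqrt2}{\Pi(K)}\Big)^{1/2}\le e^{2\ell}.$$
Apply the entropy inequality $\mathbb E_\rho[Fw^2]\le\operatorname{Ent}_\rho(w^2)+\mathbb E_\rho[w^2]\log\mathbb E_\rho e^F$ with $F=(\partial_if)^2/(8L)$, followed by the logarithmic Sobolev inequality:
$$\mathbb E_\rho[(\partial_if)^2w^2]\le16\kappa\,\mathbb E_\rho|\nabla w|^2+16L\ell\,\mathbb E_\rho w^2.$$
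Multiplying by $\int s^2$ finishes the proof. ∎

**Lemma 3.2.** *For every $i$, $\ \int(\partial_is)^2w^2\le2\int s\,\partial_{ii}\varphi\,w^2+40Z(w)$.*

*Proof.* Since $s$ vanishes on $\partial K$, the Lebesgue integral of $\partial_i(s\,\partial_is\,w^2e^{-f})$ over $K$ is zero. That is,
$$\int(\partial_is)^2w^2=\int s\,\partial_{ii}\varphi\,w^2+\int(w\,\partial_is)\cdot s\,(w\,\partial_if-2\partial_iw).$$
Use $ab\le(a^2+b^2)/2$ in the last term and rearrange:
$$\int(\partial_is)^2w^2\le2\int s\,\partial_{ii}\varphi\,w^2+2\int s^2(\partial_if)^2w^2+8\int s^2(\partial_iw)^2.$$
By Lemma 3.1, the last two terms total at most $40Z(w)$. ∎

*Proof of Theorem 1.2, parts 2 and 3.* We have
$$\mathcal L_iu=s\,\partial_{ii}u+\partial_is\,\partial_iu-s\,\partial_if\,\partial_iu.$$
Use $(a+b+c)^2\le3(a^2+b^2+c^2)$ and both lemmas with $w=\partial_iu$ to get
$$\|\mathcal L_iu\|^2\le171\,Z(\partial_iu)+6\int s\,\partial_{ii}\varphi\,(\partial_iu)^2.\tag{10}$$
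Since $\nabla^2f\succeq\mu I$ and $\ell\ge1$, inequality (4) gives
$$\sum_iZ(\partial_iu)\le2\kappa\ell\|\mathcal Lu\|^2,\qquad\int s^2|\nabla u|^2\le\frac2\mu\|\mathcal Lu\|^2,\qquad\int s\langle\nabla^2\varphi\,\nabla u,\nabla u\rangle\le\|\mathcal Lu\|^2.\tag{11}$$
Summing (10) and using (2) and (11) proves (5) with $T=342\kappa\ell+6\omega$. This is part 2.

For part 3, put $X(w)=\int sw^2$. Sum Lemma 3.2 over $i$, and use (9) and $n\ge2$:
$$\frac{r^2}2\int w^2\le\int(|\nabla s|^2+2s)w^2\le3nX(w)+40nZ(w).$$
Since $s\le\frac{r^2}{12n}+\frac{3n}{r^2}s^2$, it follows that
$$X(w)\le\frac12X(w)+\frac{20}3Z(w)+\frac{3n}{r^2}\int s^2w^2.$$
Therefore $X(w)\le14Z(w)+\frac{6n}{r^2}\int s^2w^2$. As $\partial_{ii}\varphi\le1$, inequality (10) becomes
$$\|\mathcal L_iu\|^2\le255\,Z(\partial_iu)+\frac{36n}{r^2}\int s^2(\partial_iu)^2.$$
Summing and using (11) proves (5) with $T=510\kappa\ell+72n/(\mu r^2)$. ∎

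### 3.4 Bodies of bounded curvature

*Proof of Theorem 1.3.* Take $V=0$ and $s$ as in (9), and let $\nu$ be the uniform distribution on the smoothed body. We may assume that $\nu$ is within total variation distance $1/6$ of the original $U_K$. By (3) and (4),
$$\sum_i\|\mathcal L_iu\|^2\le2\|\mathcal Lu\|^2+\int s|\nabla u|^2.\tag{12}$$
We bound the last term with a weighted Poincaré inequality.

Let $a=r^2/(8n)$ and $\xi=\min\{s,a\}$. The Lipschitz vector field $\xi w^2\nabla s$ vanishes on the boundary, so the divergence theorem and (9) give
$$\int_{\{s<a\}}|\nabla s|^2w^2\le n\int\xi w^2+4r\int\xi|w||\nabla w|\le2n\int\xi w^2+\frac{4r^2}n\int\xi|\nabla w|^2.$$
On $\{s<a\}$ we have $|\nabla s|^2\ge r^2/4$, and elsewhere $\xi=a$. Hence
$$\int w^2\le\frac2a\int\xi w^2+\frac{16}n\int\xi|\nabla w|^2.\tag{13}$$
Taking $w=1$ shows that $\int\xi\ge a/2$. So the log-concave probability measure $\rho\propto\xi\nu$ satisfies $\rho\le2\nu$, which implies $d_{TV}(\rho,\nu)\le1/2$. By stability, $C_P(\rho)\le C'C_P(K)$ for a universal $C'$.

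Apply (13) to $w=u-\mathbb E_\rho u$, and use the Poincaré inequality for $\rho$ together with $\xi\le s$:
$$\|w\|^2\le W\int s|\nabla u|^2,\qquad W=\frac{16C'nC_P(K)}{r^2}+\frac{16}n.$$
Integration by parts gives $\int s|\nabla u|^2=-\int w\,\mathcal Lu\le\|w\|\,\|\mathcal Lu\|$. Combining the two bounds, $\int s|\nabla u|^2\le W\|\mathcal Lu\|^2$. By (12), inequality (5) holds with $T=2+W$, and (8) absorbs the additive constants. ∎

## 4 Weighted gradient fields

In this section we prove Lemma 1.5. Fix a regular pair $(V,s)$. A concave function has nonzero gradient wherever it is below its maximum, so $K$ has smooth boundary. Let $N$ be its outer unit normal. For a vector field $v$, write
$$\delta v=\operatorname{div}v-\langle\nabla V,v\rangle.$$
Then $\mathcal Lu=\delta(s\nabla u)$. Integrals are with respect to $\nu$.

### 4.1 One coordinate

Put $b=s\,\partial_iV-\partial_is$, so that $\mathcal L_iu=s\,\partial_{ii}u-b\,\partial_iu$. Then
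$$(\mathcal L_iu)^2=s^2(\partial_{ii}u)^2-sb\,\partial_i\big[(\partial_iu)^2\big]+b^2(\partial_iu)^2.$$
Integrate the middle term by parts. There is no boundary term, because $s=0$ on $\partial K$, and
$$e^V\partial_i(sbe^{-V})=s\,\partial_ib-b^2.$$
The two terms containing $b^2$ cancel, and what remains is (3).

### 4.2 All coordinates

We prove a stronger form of (4), which is also needed for the approximation step below.

**Lemma 4.1.** *Let $\sigma$ be smooth, concave, and nonnegative on $K$. Let $u\in C^\infty(K)$, and suppose that $v=\sigma\nabla u$ satisfies $\langle v,N\rangle=0$ on $\partial K$. Then*
$$\int\Big[\sigma^2|\nabla^2u|^2+\sigma\big\langle(\sigma\nabla^2V-2\nabla^2\sigma)\nabla u,\nabla u\big\rangle\Big]+\|\sigma\,\delta(\nabla u)\|^2\le2\|\delta v\|^2.\tag{14}$$

*Proof.* Let $h=\delta v$, and let $\nabla_vv$ be the derivative of $v$ along itself. Direct differentiation gives
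$$\delta(hv-\nabla_vv)=h^2-\sum_{i,j}\partial_iv_j\,\partial_jv_i-\langle\nabla^2V\,v,v\rangle.$$
On $\partial K$, differentiate the identity $\langle v,N\rangle=0$ in the tangent direction $v$. This gives
$$\langle hv-\nabla_vv,N\rangle=\langle v,\nabla_vN\rangle\ge0,$$
where the inequality holds because $K$ is convex. By the divergence theorem,
$$\|h\|^2\ge\int\Big[\sum_{i,j}\partial_iv_j\,\partial_jv_i+\sigma^2\langle\nabla^2V\,\nabla u,\nabla u\rangle\Big].\tag{15}$$

Put $A=\langle\nabla\sigma,\nabla u\rangle$. Since $\partial_iv_j=\sigma\,\partial_{ij}u+\partial_i\sigma\,\partial_ju$,
$$\begin{aligned}\sum_{i,j}\partial_iv_j\,\partial_jv_i&=\sigma^2|\nabla^2u|^2+2\sigma\langle\nabla^2u\,\nabla\sigma,\nabla u\rangle+A^2\\&=\sigma^2|\nabla^2u|^2-2\sigma\langle\nabla^2\sigma\,\nabla u,\nabla u\rangle+2\langle v,\nabla A\rangle+A^2.\end{aligned}$$
Because $v$ is tangent to the boundary, $\int\langle v,\nabla A\rangle=-\int hA$. If $J$ denotes the first integral in (14), then (15) reads
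$$\|h\|^2\ge J+\|A\|^2-2\int hA=J+\|h-A\|^2-\|h\|^2.$$
Finally, $h-A=\sigma\,\delta(\nabla u)$. ∎

When $\sigma=s$, the field $v$ vanishes on $\partial K$ for every $u$. This proves (4).

### 4.3 Approximation

The operator $\mathcal L$ degenerates on the boundary. We avoid solving $\mathcal Lu=g$ exactly.

**Lemma 4.2.** *The functions $\mathcal Lu$ with $u\in C^\infty(K)$ are dense in the mean-zero subspace of $L^2(\nu)$.*

*Proof.* Each $\mathcal Lu$ has mean zero. Let $\psi\in L^2(\nu)$ be orthogonal to all of them. We show that $\psi$ is constant.

Take a mean-zero $g\in C^\infty(K)$ and $\varepsilon>0$. The uniformly elliptic Neumann problem
$$\delta\big((s+\varepsilon)\nabla u\big)=g\ \text{ in }K,\qquad\langle\nabla u,N\rangle=0\ \text{ on }\partial K$$
has a solution $u\in C^\infty(K)$. Apply Lemma 4.1 with $\sigma=s+\varepsilon$. The first integral in (14) is nonnegative, so
$$\|(s+\varepsilon)\,\delta(\nabla u)\|\le\sqrt2\,\|g\|.$$
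Since $g=\mathcal Lu+\varepsilon\,\delta(\nabla u)$,
$$|\langle\psi,g\rangle|=|\langle\psi,\varepsilon\,\delta(\nabla u)\rangle|\le\sqrt2\,\|g\|\,\Big\|\frac{\varepsilon}{s+\varepsilon}\,\psi\Big\|.$$
The right side tends to zero with $\varepsilon$ by dominated convergence. So $\psi$ is orthogonal to every smooth mean-zero function, and it is therefore constant. ∎

### 4.4 Proof of Lemma 1.5

It remains to show that (5) implies $t_{\rm rel}(\nu)\le Tn$. The function $e^{-V}\mathcal L_iu$ is the $x_i$-derivative of $se^{-V}\partial_iu$, which vanishes at both ends of every chord of $K$. Hence $P_i\mathcal L_iu=0$. For $g\in L^2(\nu)$, Cauchy–Schwarz and (5) give
$$\langle g,\mathcal Lu\rangle=\sum_i\langle g-P_ig,\mathcal L_iu\rangle\le\Big(T\sum_i\|g-P_ig\|^2\Big)^{1/2}\|\mathcal Lu\|.$$
By Lemma 4.2, the supremum of $\langle g,\mathcal Lu\rangle/\|\mathcal Lu\|$ over $u$ is $(\operatorname{Var}_\nu g)^{1/2}$. Thus (6) holds with $t=Tn$. ∎

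## 5 Lower bounds

### 5.1 Equality in Theorem 1.1

If a nonzero function $g$ satisfies $\sum_i(g-P_ig)=g/T$, then it has mean zero and (6) gives $t_{\rm rel}\ge Tn$.

For $\omega\le2$, let $K$ be the unit $\ell_1$ ball and $s=1-\sum_j|x_j|$. Given $x_{-i}$, the resampled value of $|x_i|$ is uniform on $[0,|x_i|+s]$. So $|x_i|-P_i|x_i|=(|x_i|-s)/2$. The function $g=|x_1|-|x_2|$ therefore satisfies $\sum_i(g-P_ig)=g/2$.

For $\omega\ge2$, let $\theta=(1,\dots,1)/\sqrt n$ and define $k\ge1$ by $\omega n=(n-1)k+1$. Put
$$B=I-(1-1/k)\theta\theta^\top,\qquad K=\{x:\langle Bx,x\rangle\le1\}.$$
The diagonal entries of $B$ equal $\omega/k$ and its smallest eigenvalue is $1/k$, so $K$ is $\omega$-conditioned. The midpoint of the chord through $x$ in direction $e_i$ has $i$th coordinate $x_i-(Bx)_i/B_{ii}$. For $g=\langle\theta,x\rangle$ it follows that
$$\sum_i(g-P_ig)=\frac k\omega\langle\theta,Bx\rangle=\frac g\omega.$$
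This completes the proof of Theorem 1.1. ∎

The matrix $B$ has condition number $k$. So for $\kappa\ge2$, the worst relaxation time over sublevel sets of potentials with condition number $\kappa$ lies between $(n-1)\kappa+1$ and $n\kappa$.

### 5.2 The logarithm in Theorem 1.2

Let $\Pi$ be the centered Gaussian under which
$$y=\frac{x_1+x_2}{\sqrt2},\qquad z=\frac{x_1-x_2}{\sqrt2},\qquad x_3,\dots,x_n$$
are independent, with $\operatorname{Var}z=\kappa$ and all other variances equal to $1$. Let $K=\{y\ge a\}$ with $a\ge1$. This half-space is $1$-conditioned, it has every rolling radius, and $\ell\le Ca^2$.

Under $\Pi_K$, the variance of $z$ is still $\kappa$. The variable $y-a$ is stochastically dominated by an exponential variable of rate $a$, so $\operatorname{Var}y\le2/a^2$. Now $z-y$ does not depend on $x_1$, and $z+y$ does not depend on $x_2$. Hence for $i=1,2$,
$$\|z-P_iz\|^2=\|y-P_iy\|^2\le2/a^2.$$
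Also $P_iz=z$ for $i\ge3$. By (6), $t_{\rm rel}(\Pi_K)\ge\kappa a^2n/4\ge c\kappa\ell n$. This completes the proof of Theorem 1.2. ∎

### 5.3 Proof of Proposition 1.4

Translate so that $K$ is the ball of radius $R$ about the origin. The density of $\nu$ is bounded above and below by positive constants on $K$. Let $\rho$ be $\nu$ conditioned on the cap $\{x_1\ge R-\varepsilon\}$. In what follows, $O(1)$ denotes a quantity that stays bounded as $\varepsilon\to0$.

The cap has volume of order $\varepsilon^{(n+1)/2}$, so
$$\mathrm{KL}(\rho\|\nu)=\tfrac{n+1}2\log(1/\varepsilon)+O(1).$$
The density $d\rho/d\nu$ depends only on $x_1$, so $\rho P_i=\rho$ for $i\ge2$. The measure $\rho P_1$ is supported on $K\cap\{|x_{-1}|^2\le2R\varepsilon\}$, whose volume is of order $\varepsilon^{(n-1)/2}$. Hence
$$\mathrm{KL}(\rho P_1\|\nu)\ge\tfrac{n-1}2\log(1/\varepsilon)-O(1).$$
Mixing two measures lowers their average relative entropy by at most $\log2$. Thus
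$$\mathrm{KL}(\rho P\|\nu)\ge\frac{n-1}n\mathrm{KL}(\rho\|\nu)+\frac1n\mathrm{KL}(\rho P_1\|\nu)-\log2.$$
Divide by $\mathrm{KL}(\rho\|\nu)$ and let $\varepsilon\to0$. The lower limit is at least
$$\frac{n-1}n+\frac{n-1}{n(n+1)}=1-\frac2{n(n+1)}.\qquad∎$$

## 6 Discussion

A bound on the relaxation time gives an isoperimetric inequality of the kind used in [12, 18]. Let $S_1\cup S_2\cup S_3$ be a measurable partition of $K$ such that no axis-parallel line meets both $S_1$ and $S_2$. A step that leaves $S_1$ or $S_2$ must land in $S_3$. Applying (6) to the indicator of the smaller of the two sets gives
$$\Pi(S_3)\ge\frac{\min\{\Pi(S_1),\Pi(S_2)\}}{2\,t_{\rm rel}(\Pi_K)}.$$
For the ball of [18], the coefficient is at least $1/(1200\kappa n)$ and there is no additive error. The coefficient obtained there is of order $1/(\kappa n^{11/4})$ up to logarithms. We do not claim that ours is optimal.

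The main question left open is the cold start. On a sublevel set of $f$, the uniform distribution on the largest inscribed ball centered at the mode is $\kappa^{n/2}$-warm. From this start, (7) gives a mixing time of
$$O\big(\kappa n^2\log\kappa+\kappa n\log(1/\gamma)\big).$$
We do not know whether $\kappa n$ steps suffice up to logarithmic factors, as they do without the wall [1]. By Proposition 1.4, such a bound cannot come from a worst-case one-step contraction of relative entropy.
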